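# On the Limits of Nyström Approximation in Frobenius Norm

Claude

*Autonomous unpublished manuscript*

### A $k^{1/4}\sqrt n$ Lower Bound & the Sharp Rate Beyond $\sqrt k$ Extra Columns

**Abstract.** The determinantal sampling theorem of Belabbas and Wolfe implies that some $k$ columns of an $n\times n$ kernel give a Nyström approximation whose Frobenius error is within a factor $(k+1)\sqrt{n-k}$ of the best rank-$k$ error. For $n\ge2k$, we construct real kernels on which every choice of $k$ columns loses a factor $\Omega(k^{1/4}\sqrt n)$. With $k+s$ columns and $n\ge 2(k+s)$, we determine the worst-case factor up to absolute constants for all $s\ge\sqrt k$. It is $\Theta(k\sqrt n/s^{3/2})$ when $\sqrt k\le s\le k$. For large $k$, a second-moment argument shows that the exponent $1/4$ is exact for most kernels in our random family. The worst case for $s=o(\sqrt k)$ remains open.

## Outline

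1. **Introduction: The Price of Selecting Columns**
   - The Nyström error and the spectral optimum
   - The worst case over all kernels
   - Two-sided bounds for a random kernel
2. **A Kernel with No Good Multi-Index**
   - The construction and its Schur complements
   - Small singular values of all square submatrices
   - Proof of the lower bound
3. **Sharpness and Multi-Index Selection**
   - Deterministic selection by a moving barrier
   - Rare multi-indices by the second-moment method
   - Determinantal sampling and earlier work

## 1 Introduction: The Price of Selecting Columns

### How Close Can the Nyström Extension Come to the Optimum?
*Measuring both errors in the same norm*

Let $G$ be a real $n\times n$ symmetric positive semi-definite (SPSD) matrix, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and best rank-$k$ approximant $G_k$. A multi-index $I\subset\{1,\dots,n\}$, with complement $\bar I$, defines the Nyström approximant
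$$\tilde G=G_{:,I}\,G_I^{\dagger}\,G_{I,:}.$$
The error $G-\tilde G$ vanishes outside $\bar I\times\bar I$, where it equals the Schur complement $S_C(G_I)$. In the semi-definite order, it lies between $0$ and $G$, increases with $G$, and decreases as $I$ grows.

Belabbas and Wolfe [1] draw $k$ indices with probability proportional to $\det G_I$. They prove
$$\mathbb E\|G-\tilde G\|_F\le\mathbb E\operatorname{tr}S_C(G_I)\le(k+1)\,\tau,\qquad \tau:=\sum_{l>k}\lambda_l. \tag{1}$$
They compare this with the optimum $\|G-G_k\|_F=(\sum_{l>k}\lambda_l^2)^{1/2}$, which can be smaller than the right side of (1) by the factor $(k+1)\sqrt{n-k}$. Two questions follow.

- How much of this factor could a better multi-index remove?
- How quickly does the factor fall if $s$ extra columns are allowed?

### A Limit on Every Selection Rule
*Statement of the main results*

Write $\|\cdot\|_p$ for the Schatten $p$-norm, so that $p=1,2,\infty$ give the trace, Frobenius and spectral norms. For $\lambda_{k+1}>0$, define
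$$\rho_p(G,s)=\min_{|I|=k+s}\frac{\|G-\tilde G\|_p}{\|G-G_k\|_p},
\qquad
R_p(t)=1+n^{1-1/p}\,\frac{(k+s)\min(k,t)^{1/p}}{t^2}.$$
The letters $c,C$ denote positive absolute constants. A scalar in a matrix expression stands for that multiple of the identity.

**Theorem 1 (Worst-Case Multi-Index Selection).** *Let $k\ge1$, $s\ge0$, $n\ge2(k+s)$ and $1\le p\le\infty$. Then*
$$c\,R_p(s+\sqrt k)\ \le\ \sup_G\rho_p(G,s)\ \le\ 6\,R_p(s+1).$$

The two sides agree up to a constant once $s\ge\sqrt k$. In Frobenius norm the theorem reads as follows.

| Extra columns | Worst-case ratio |
|---|---|
| $0\le s\le\sqrt k$ | $\Omega(k^{1/4}\sqrt n)$ and $O\big(k\sqrt n/(s+1)^{3/2}\big)$ |
| $\sqrt k\le s\le k$ | $\Theta(k\sqrt n/s^{3/2})$ |
| $s\ge k$ | $\Theta(1+\sqrt{nk}/s)$ |

The lower bound comes from a linear kernel with unit noise. Let $A$ be a $2k\times k$ matrix. Form an $n\times k$ matrix $X$ by repeating each row of $A$ either $\lfloor n/2k\rfloor$ or $\lceil n/2k\rceil$ times, and set
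$$G^{(\Lambda)}=\mathrm{Id}_n+\Lambda XX^T,\qquad\Lambda\ge1. \tag{2}$$
For Gaussian $A$ we obtain the order of the optimum for every $s$, including $s=0$.

**Theorem 2 (Selection from a Random Kernel).** *For each $\delta>0$ there are $k_\delta$ and $C_\delta$ with the following property. Let $k\ge k_\delta$, and let $A$ have independent standard Gaussian entries. With probability at least $1-\delta$, both statements below hold.*

1. *For all $s\ge0$, $n\ge2(k+s)$, $1\le p\le\infty$ and $\Lambda\ge1$,*
$$c\,R_p(s+\sqrt k)\le\rho_p(G^{(\Lambda)},s)\le C_\delta\,R_p(s+\sqrt k).$$
2. *For each $n\ge 2k$ and all sufficiently large $\Lambda$, determinantal sampling of $k$ indices from $G=G^{(\Lambda)}$ gives*
$$\mathbb E\|G-\tilde G\|_F\ge\tfrac18(k+1)\sqrt{n-k}\ \|G-G_k\|_F.$$

Thus, for large $\Lambda$, the best multi-index of size $k$ improves on the expected error of determinantal sampling by a factor of order exactly $k^{3/4}$.

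## 2 A Kernel with No Good Multi-Index

### The Schur Complement of the Construction
*Reduction to a $k\times k$ matrix*

Let $w_j(\cdot)$ denote the $j$-th **smallest** eigenvalue. Write $X_I$ for the rows of $X$ indexed by $I$, and put
$$M=X_I^TX_I,\qquad\Sigma=X^TX.$$

**Lemma 3 (Error Spectrum).** *Suppose that the singular values of $A$ lie in $[\sqrt k/4,\,3\sqrt k]$. Let $|I|=k+s\le n/2$, and let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $S_C(G^{(\Lambda)}_I)$. Then $\mu_j=1$ for $j>k$, and*
$$\frac{n}{64\,(1+w_j(M))}\le\mu_j\le\frac{10\,n}{w_j(M)},\qquad1\le j\le k.$$

*Proof.* With $\varepsilon=1/\Lambda\le1$, the Woodbury identity gives
$$S_C(G_I^{(\Lambda)})=\mathrm{Id}+X_{\bar I}(\varepsilon+M)^{-1}X_{\bar I}^T. \tag{3}$$
We have $X_{\bar I}^TX_{\bar I}=\Sigma-M$ and $|\bar I|\ge k$. Hence the $k$ largest eigenvalues of (3) are those of $(\varepsilon+M)^{-1}(\varepsilon+\Sigma)$, and the others equal $1$.

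Each row of $A$ is repeated between $n/4k$ and $n/k$ times, so $n/64\preceq\Sigma\preceq9n$. The min-max principle gives the claim. ∎

### All Square Submatrices at Once
*Where the threshold $\sqrt k$ comes from*

We use two facts about matrices with independent standard Gaussian entries.

- **Extreme singular values** [2]. For an $a\times b$ matrix with $a\ge b$, and $u\ge0$,
$$\mathbb P(\sigma_{\min}<\sqrt a-\sqrt b-u)\le e^{-u^2/2},\qquad \mathbb P(\sigma_{\max}>\sqrt a+\sqrt b+u)\le e^{-u^2/2}. \tag{4}$$
- **Szarek's estimate** [3, Theorem 1.2]. For a $k\times k$ matrix $B$ and an integer $1\le d\le k/2$,
$$\mathbb P\big(w_d(B^TB)>Cd^2/k\big)\le Ce^{-cd^2}. \tag{5}$$

The matrix $A$ has at most $4^k$ square submatrices of order $k$. The exponent $d^2$ in (5) therefore controls all of them once $d$ is a large multiple of $\sqrt k$.

Given constants $C_0,C_1$, call $A$ *regular* if

- **(a)** its singular values lie in $[\sqrt k/4,\,3\sqrt k]$;
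- **(b)** $w_d(A_J^TA_J)\le C_1d^2/k$ for every set $J$ of $k$ rows and every integer $d\in[C_0\sqrt k,\,k]$.

**Lemma 4 (Regularity).** *For suitable absolute constants $C_0,C_1$, a Gaussian $A$ is regular with probability tending to $1$ as $k\to\infty$, and a regular $A$ exists for every $k\ge1$.*

*Proof.* By (4), property (a) fails with probability at most $2e^{-ck}$. For $d>k/2$, property (a) implies (b) if $C_1\ge36$.

For $d\le k/2$, take $C_1$ at least as large as the constant in (5). A union bound limits the failure probability to $Ck4^ke^{-cC_0^2k}$, which tends to $0$ if $C_0$ is large enough.

Regular matrices therefore exist for all $k\ge k_1$, where $k_1$ is absolute. Enlarge $C_0$ so that $C_0^2\ge k_1$. For $k<k_1$, condition (b) is then vacuous, and two stacked copies of $\sqrt k\,\mathrm{Id}_k$ satisfy (a). ∎

### Proof of the Lower Bound I
*Every multi-index leaves many directions weakly covered*

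Fix a regular $A$ and any $I$ with $|I|=k+s$. Set
$$t=s+\sqrt k,\qquad j=\lceil\min(k,t)/2\rceil,\qquad d=\max\{2j+s,\ \lceil C_0\sqrt k\rceil\}.$$
Note that $d\le(C_0+4)t$. We claim that
$$w_j(M)\le \frac{Ct^2}{k+s}. \tag{6}$$

**Case $d\le k$.** Suppose that $X_I$ contains copies of $r$ different rows of $A$. If $r\le k-j$, then $w_j(M)=0$.

Otherwise, choose a set $J$ of $k$ rows of $A$ that includes $\min(r,k)$ of these $r$ rows. The remaining rows of $X_I$, counted with repetition, number $k+s-\min(r,k)\le s+j$. Thus
$$M\preceq A_J^TA_J+N$$
for an SPSD matrix $N$ of rank at most $s+j$. Interlacing and (b) give
$$w_j(M)\le w_{2j+s}(A_J^TA_J)\le C_1d^2/k.$$
Since $s\le d\le k$, this proves (6).

**Case $d>k$.** Now $k+s\le(C_0+5)t$. By (a), each row of $X$ has squared length at most $9k$, so $\operatorname{tr}M\le9k(k+s)$. At least $k-j+1\ge k/2$ eigenvalues of $M$ are at least $w_j(M)$. Hence $w_j(M)\le18(k+s)$, which again gives (6).

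### Proof of the Lower Bound II
*From weak directions to approximation error*

Since $t^2\ge k+s$, Lemma 3 and (6) yield $\mu_j\ge cn(k+s)/t^2$. For $G=G^{(\Lambda)}$ we obtain
$$\|G-\tilde G\|_p\ge j^{1/p}\mu_j\ge c\,n\,\frac{(k+s)\min(k,t)^{1/p}}{t^2}.$$
Equation (3) also gives $\|G-\tilde G\|_p\ge(n/2)^{1/p}$.

The last $n-k$ eigenvalues of $G$ equal $1$, so $\|G-G_k\|_p\le n^{1/p}$. Dividing, we find
$$\rho_p(G^{(\Lambda)},s)\ge cR_p(s+\sqrt k).$$
With Lemma 4, this proves the lower bounds in Theorems 1 and 2(1). ∎

## 3 Sharpness and Multi-Index Selection

### Selection by a Moving Barrier
*Controlling the trace and the largest eigenvalue together*

The upper bound in Theorem 1 follows from a version of (1) with extra columns. This version is sharp up to a constant for every $s$.

**Theorem 5 (Barrier Multi-Index Selection).** *Let $G$ be SPSD, $k\ge1$, $s\ge0$ and $k+s<n$. Put $\varphi=\tau\,(2k+s+1)/(s+1)$. Some $I$ with $|I|=k+s$ satisfies*
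$$\|G-\tilde G\|_1\le\varphi,\qquad\|G-\tilde G\|_\infty\le\frac{2\varphi}{s+1}. \tag{7}$$
*Consequently, for all $1\le p\le\infty$,*
$$\|G-\tilde G\|_p\le\frac{4(k+s+1)}{(s+1)^{2-1/p}}\ \tau. \tag{8}$$
*For every $k,s,p$, there is a kernel of order $k+2s+1$ for which (8) fails for all $I$ if the constant $4$ is replaced by $1/4$.*

The proof rests on a one-step lemma.

**Lemma 6 (Barrier Step).** *Let $K$ be symmetric of order at least $2$, with $K\succ x$ and $\operatorname{tr}(K-x)^{-1}\le\varphi$. Put $x'=x+1/\varphi$. Deleting a suitable index from $K$ leaves a principal submatrix $K'\succ x'$ with $\operatorname{tr}(K'-x')^{-1}\le\varphi$.*

*Proof.* Every eigenvalue of $(K-x)^{-1}$ is strictly less than $\varphi$, so $B=(K-x')^{-1}$ is positive definite. In terms of its eigenvalues $b_l$, the trace hypothesis says $\sum_l b_l/(\varphi+b_l)\le1$. By Cauchy–Schwarz,
$$(\operatorname{tr}B)^2\le\sum_l\frac{b_l}{\varphi+b_l}\ \sum_lb_l(\varphi+b_l)\le\varphi\operatorname{tr}B+\operatorname{tr}B^2.$$

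Delete the index $i$ that maximizes $(B^2)_{ii}/B_{ii}$. This ratio is at least $\operatorname{tr}B^2/\operatorname{tr}B$. We have $K'\succ x'$, and $(K'-x')^{-1}$ is the Schur complement of $B_{ii}$ in $B$. Its trace is
$$\operatorname{tr}B-(B^2)_{ii}/B_{ii}\le\varphi.\qquad∎$$

*Proof of Theorem 5.* We may assume $G\succ0$. Indeed, a singular $G$ is handled by applying the result to $G+\varepsilon$, using monotonicity, and letting $\varepsilon\to0$ along a sequence on which $I$ is constant.

For $s=0$, (7) follows from (1). For $s\ge1$, put $K=G^{-1}$ and $x_0=-(s+1)/(2\tau)$. Then
$$\operatorname{tr}(K-x_0)^{-1}=\sum_l\frac{\lambda_l}{1+|x_0|\lambda_l}\le\frac{k}{|x_0|}+\tau=\varphi.$$
Apply Lemma 6 a total of $k+s$ times, and let $I$ be the set of deleted indices. The final barrier is
$$x=x_0+\frac{k+s}{\varphi}=\frac{s-1}{2\varphi}\ge0.$$

Now $S_C(G_I)=(K_{\bar I})^{-1}\preceq(K_{\bar I}-x)^{-1}$, so its trace is at most $\varphi$. Also $K_{\bar I}\succeq x+1/\varphi=(s+1)/(2\varphi)$. This proves (7). Inequality (8) follows from $\|S\|_p\le\|S\|_1^{1/p}\|S\|_\infty^{1-1/p}$.

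For sharpness, let $n=k+2s+1$. Choose $K$ with eigenvalue $1$ of multiplicity $2s+1$ and eigenvalue $\varepsilon\in(0,1)$ of multiplicity $k$. After an orthogonal change of basis, we may take its diagonal to be constant. Then $G=K^{-1}$ has $\tau=2s+1$.

Every $K_{\bar I}$ has order $s+1$ and mean eigenvalue $(2s+1+k\varepsilon)/n$. By Jensen's inequality,
$$\|S_C(G_I)\|_p\ge(s+1)^{1/p}\frac{k+2s+1}{2s+1+k\varepsilon}.$$
Since $(2s+1)^2<4(s+1)^2$, a small $\varepsilon$ gives the claim. ∎

*Proof of the upper bound in Theorem 1.* We use $2k+s+1\le3(k+s)$ and Hölder's inequality $\tau\le n^{1-1/p}\|G-G_k\|_p$.

If $s+1\le k$, interpolation in (7) gives
$$\|G-\tilde G\|_p\le6(k+s)(s+1)^{1/p-2}\,\tau.$$
If $s+1>k$, we bound the first $k$ eigenvalues of the error by (7), and the others by $G-\tilde G\preceq G$. This gives
$$\|G-\tilde G\|_p\le\frac{6(k+s)k^{1/p}}{(s+1)^2}\,\tau+\|G-G_k\|_p.$$
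In both cases $\rho_p(G,s)\le6R_p(s+1)$. ∎

### Can a Larger Spike Raise the Exponent?
*Rare multi-indices show that it cannot*

A square Gaussian matrix typically has smallest squared singular value of order $1/k$. Lemma 3 might therefore suggest that increasing $\Lambda$ strengthens the lower bound. However, among exponentially many submatrices we can find one whose smallest singular value is of constant order.

**Lemma 7 (Rare Submatrix).** *Fix $0<\eta\le1/200$, and let $A$ be a $2k\times k$ standard Gaussian matrix. As $k\to\infty$, with probability at least $e^{-2500\eta^2}-o(1)$, some set $J$ of $k$ rows satisfies*
$$A_JA_J^T\succ\eta,\qquad\operatorname{tr}(A_JA_J^T)^{-1}\le3\sqrt k/\eta.$$

### Proof of the Rare Submatrix Result I
*A shifted Wishart law and the first moment*

For $r\le k$, let $W_r$ be the Gram matrix of $r$ independent standard Gaussian vectors in $\mathbb R^k$. Its density is
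$$f_r(\Gamma)\propto(\det\Gamma)^{(k-r-1)/2}e^{-\operatorname{tr}\Gamma/2}$$
for $\Gamma\succ0$, and zero otherwise. The likelihood ratio of $W_r+\eta$ with respect to $W_r$ is
$$L_r(\Gamma)=f_r(\Gamma-\eta)/f_r(\Gamma).$$

Call a $k\times k$ matrix $\Gamma$ *good* if $\Gamma\succ\eta$ and
$$D(\Gamma):=\log\det\Gamma-\log\det(\Gamma-\eta)\le3\sqrt k.$$
Since $-\log(1-u)\ge u$, a good matrix has $\operatorname{tr}\Gamma^{-1}\le3\sqrt k/\eta$. It also satisfies
$$L_k(\Gamma)=e^{k\eta/2+D(\Gamma)/2}\le e^{k\eta/2+3\sqrt k/2}. \tag{9}$$

Divide the rows of $A$ into $k$ pairs, and let $J$ range over the $2^k$ sets containing one row from each pair. With $\Gamma_J=A_JA_J^T$, define
$$Z=2^{-k}\sum_JZ_J,\qquad Z_J=L_k(\Gamma_J)\,\mathbf 1\{\Gamma_J\text{ is good}\}.$$
It suffices to bound $\mathbb P(Z>0)$ from below.

By change of measure, $\mathbb EZ=\mathbb P(W_k+\eta\text{ is good})$. Expanding in principal minors and using $\mathbb E\det W_r=k!/(k-r)!$, we find
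$$\mathbb E\det(W_k+\eta)=k!\sum_{i=0}^k\binom ki\frac{\eta^i}{i!}\le k!\,e^{2\sqrt{k\eta}}.$$
By Markov's inequality, $\log\det(W_k+\eta)\le\log k!+2\sqrt k$ with probability $1-o(1)$.

Next, $\log(\det W_k/k!)$ is a sum of independent variables $\log(\chi_i^2/i)$, $1\le i\le k$, whose means and variances are $O(1/i)$. By Chebyshev's inequality, it exceeds $-\sqrt k$ with probability $1-o(1)$. Therefore
$$\mathbb EZ=1-o(1). \tag{10}$$

### Proof of the Rare Submatrix Result II
*Pairs with moderate overlap*

Suppose that $J$ and $J'$ share $r$ rows, where $1\le r\le0.64k$. Given those rows, $\Gamma_J$ and $\Gamma_{J'}$ are independent.

By rotation invariance, the conditional mean of $L_k(\Gamma_J)$ depends only on the Gram matrix of the shared rows. It equals $L_r$ evaluated at that matrix, because an $r\times r$ principal block of $W_k+\eta$ has the law of $W_r+\eta$. The same holds for $J'$.

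Put $m=k-r-1\ge0$ and $u_i=\eta/w_i(W_r)$. Dropping the indicators gives
$$\mathbb EZ_JZ_{J'}\le\mathbb E\big[L_r(W_r)^2\big]=\mathbb EL_r(W_r+\eta)=\mathbb E\Big[e^{r\eta/2}\prod_{i=1}^r(1+u_i)^{-m/2}\Big]. \tag{11}$$

On the event $\mathcal E=\{W_r\succeq k/100\}$, we have $u_i\le100\eta/k\le1/2$. Hence
$$(1+u_i)^{-m/2}=(1-u_i)^{m/2}(1-u_i^2)^{-m/2}\le(1-u_i)^{m/2}e^{mu_i^2}.$$
On this event $L_r(W_r)=e^{r\eta/2}\prod_i(1-u_i)^{m/2}$. Since $rm\le k^2/4$, the last integrand in (11) is at most $e^{2500\eta^2}L_r(W_r)$ on $\mathcal E$. We also have $\mathbb EL_r(W_r)=1$.

Off $\mathcal E$, the integrand is at most $e^{k\eta/2}\le e^{k/400}$. Since $\sqrt k-\sqrt r\ge0.2\sqrt k$, inequality (4) gives $\mathbb P(\mathcal E^c)\le e^{-k/200}$. Thus
$$\mathbb EZ_JZ_{J'}\le e^{2500\eta^2}+e^{-k/400}. \tag{12}$$
For $r=0$, (12) holds by independence.

### Proof of the Rare Submatrix Result III
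*Pairs with large overlap*

The overlap of two independent uniform choices of $J$ is $\mathrm{Bin}(k,1/2)$. By Hoeffding's inequality, it exceeds $0.64k$ with probability at most $e^{-0.039k}$.

For such pairs, (9) and $\mathbb EZ_{J'}\le1$ give $\mathbb EZ_JZ_{J'}\le e^{k/400+3\sqrt k/2}$. Their total contribution to $\mathbb EZ^2$ is therefore $o(1)$. With (10) and (12), Cauchy–Schwarz yields
$$\mathbb P(Z>0)\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge e^{-2500\eta^2}-o(1).\qquad∎$$

*Proof of the upper bound in Theorem 2(1).* Choose $\eta$ small and then $k_\delta$ large. With probability at least $1-\delta$, the matrix $A$ is regular and has a set $J$ as in Lemma 7.

Let $I$ contain one copy of each row in $J$. Then $M$ has the same eigenvalues as $A_JA_J^T$. Lemma 3 and interpolation give, for every $\Lambda\ge1$,
$$\|G-\tilde G\|_p\le n^{1/p}+10n\|M^{-1}\|_p\le n^{1/p}+\frac{30}{\eta}\,n\,k^{1/(2p)}.$$
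Adding indices cannot increase the error, and $\|G-G_k\|_p\ge(n/2)^{1/p}$. This proves the bound for $s\le\sqrt k$.

For $s>\sqrt k$, use Theorem 1 and $R_p(s+1)\le4R_p(s+\sqrt k)$. ∎

### What Does Determinantal Sampling Achieve Here?
*Proof of Theorem 2(2)*

Let $A$ be regular, $G=G^{(\Lambda)}$ and $S=S_C(G_I)$. Write $e_i(\cdot)$ for the sum of the principal minors of order $i$. For $J\subset\bar I$, Schur's formula gives $\det G_I\det S_J=\det G_{I\cup J}$. Counting sets as in [1], we obtain
$$\mathbb E\,e_i(S)=\binom{k+i}{i}\frac{e_{k+i}(G)}{e_k(G)}\ \longrightarrow\ \binom{k+i}{i}\binom{n-k}{i}\qquad(\Lambda\to\infty).$$

The largest eigenvalue $\mu_1$ of $S$ satisfies
$$2e_2(S)=(\operatorname{tr}S)^2-\operatorname{tr}S^2\ge\operatorname{tr}S\,(\operatorname{tr}S-\mu_1)\ge(\operatorname{tr}S-\mu_1)^2.$$
Hence $\mathbb E\mu_1\ge\mathbb Ee_1(S)-\sqrt{2\,\mathbb Ee_2(S)}$, and
$$\liminf_{\Lambda\to\infty}\mathbb E\mu_1\ge(k+1)(n-k)\Big(1-\sqrt{\tfrac{k+2}{2k+2}}\Big)>\tfrac18(k+1)(n-k).$$
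Finally, $\|S\|_F\ge\mu_1$ and $\|G-G_k\|_F=\sqrt{n-k}$. ∎

### Remarks and Discussion
*Relation to earlier work*

**Lower bounds.** Wang and Zhang [4] proved a Frobenius lower bound of order $\sqrt{1+nk/(k+s)^2}$. Their result already gives the lower bound in the last row of our table. For $\sqrt k\le s\le k$, Theorem 1 improves it by a factor of order $(k/s)^{3/2}$, and no further improvement in order is possible.

At $s=0$, the example of Deshpande, Rademacher, Vempala and Wang [5] gives $k+1$. Orthonormal matrices whose square submatrices all have inverse norm $\Omega(\sqrt n)$, as considered in [6], give order $\sqrt n$. Our bound exceeds both by an unbounded factor when $k\to\infty$ and $n/k^{3/2}\to\infty$. We know of no earlier result showing that the coefficient of $\sqrt n$ must grow with $k$ for arbitrarily large $n$.

**Upper bounds.** The trace bound of Guruswami and Sinop [7] gives $\|G-\tilde G\|_F\le\frac{k+s+1}{s+1}\tau$. Inequality (8) gains a factor of order $\sqrt{s+1}$.

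Spectral estimates of the order in (7) are familiar from column selection and least squares [8, 9]. Ridge leverage sampling [10] gives such estimates for $s\gtrsim k$, up to logarithms. To reach the Frobenius rate for $s=o(k)$, we need a single multi-index satisfying both parts of (7).

Lemma 6 is an instance of the barrier method of Batson, Spielman and Srivastava [11], close to its uses in [12, 13]. Its pivot rule is the nuclear score of [14], applied to a shifted matrix.

**Submatrices of orthonormal matrices.** For regular $A$, the matrix $V=X\Sigma^{-1/2}$ has orthonormal columns. By (6), every full-rank choice of $k+s\le n/2$ rows satisfies
$$\|V_I^\dagger\|_F^2=\operatorname{tr}(M^{-1}\Sigma)\ge\frac{c\,nk}{s+\sqrt k}.$$
Thus the upper bound $k(n-k+1)/(s+1)$ of Avron and Boutsidis [15] has the right order for $s\ge\sqrt k$. At $s=0$ we obtain order $n\sqrt k$. The best earlier bound known to us has order $n\log k$ and comes from graphs without low-stretch spanning trees; see [15].

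**The remaining range.** Goreinov, Tyrtyshnikov and Zamarashkin [6] conjectured that every real $n\times k$ matrix $V$ with orthonormal columns has $k$ rows with $\|V_I^{-1}\|_\infty^2\le n$. When $V$ holds the leading eigenvectors of $G$, the standard interpolation bound is $\|G-\tilde G\|_\infty\le\|V_I^{-1}\|_\infty^2\lambda_{k+1}$. Improving our $p=\infty$ lower bound by an unbounded factor for $s\le\sqrt k$ would therefore refute their conjecture.

Lemma 7 confirms the conjectured order for most $V$. Write a uniformly distributed $V$ as $Y(Y^TY)^{-1/2}$ with $Y$ Gaussian, apply the lemma to the first $2k$ rows of $Y$, and bound $\|Y\|_\infty$ by (4). For $k_\delta\le k\le n/2$, this gives $\min_I\|V_I^{-1}\|_\infty^2\le C_\delta n$ with probability at least $1-\delta$.

**Sources of the probabilistic ideas.** Szarek [16] used singular-value estimates with exponent $d^2$ to overcome large union bounds. Shifting the Wishart density is the device behind Edelman's exact laws for the smallest eigenvalue [17]. Our use of a second moment to find exponentially rare solutions follows its use in random number partitioning [18].

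## Summary
*How far multi-index selection can be improved*

- For $n\ge2k$, no rule using $k$ columns can guarantee a Frobenius ratio below $ck^{1/4}\sqrt n$.
- For large $k$, that order is the optimum on most Gaussian kernels of the form (2). When $\Lambda$ is large, determinantal sampling has expected ratio of order $k\sqrt n$ on the same kernels.
- For $s\ge\sqrt k$ and $n\ge2(k+s)$, the worst-case ratio is determined up to absolute constants in every Schatten norm, and a deterministic rule attains it.
- We have not determined the worst-case Frobenius ratio for $s=o(\sqrt k)$. Nor does the proof of Lemma 7 give an efficient way to find its multi-index.
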